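# A sharp loss of derivatives on every horizon for two point boundary value problems for waves in a typical, nearly uniform cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of joining two positions by a finite energy solution of a lossless wave equation is considered on a cube of dimension $d\ge2$ with fixed boundary. The density is a small perturbation of a constant, and is smooth under reflection in the faces. For a residual set of such densities, and also for almost every one, it is shown that at least $d$ derivatives are lost on *every* time horizon. This bound is sharp, as the loss equals $d$ on almost every horizon. The perturbation may be confined to any prescribed interior ball. For the same densities, allowing the horizon to depend on the two positions lowers the threshold to exactly $d/2$. The loss of one derivative asserted by Dower and McEneaney is therefore not recoverable in general by any selection of horizons. Solvability at the two threshold exponents themselves is not decided.

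## 1 Introduction

Hamilton's action principle identifies the motions of a conservative system with the stationary points of its action among paths with given end points. It thereby suggests specifying a motion by two positions. Consider the lossless wave equation
$$\ddot x=-\Lambda x, \tag{1}$$
in which $\Lambda$ is positive and self-adjoint, with compact inverse and eigenvalues $\omega_n^2$. The associated two point boundary value problem (TPBVP) seeks a finite energy solution with prescribed positions at times $0$ and $t$. Solving it requires division by $\sin(\omega_nt)$, so that the positions must be smoother than the solution obtained.

Dower and McEneaney [1] treat this problem via the kernel of the stationary action, whose off-diagonal part has eigenvalues $1/(\omega_n\sin(\omega_nt))$. They assert that this kernel is bounded for all but countably many horizons, and hence that one extra derivative suffices [1, Lemma 4.3, Theorem 5.3]. This assertion is false as stated, see Remark 2.4. However, they allow the horizon to be replaced by a nearby one, and on their example of a square membrane the conclusion does hold for a dense set of horizons, see Section 5.2. The extent to which it can be repaired is thus governed by the following question:

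> *How many derivatives are lost on the most favourable horizon?*

For a uniform string, the dependence on the arithmetic of $t$ is classical [2, 3], and the answer is one, by Dirichlet's approximation theorem. For the shifted wave equation on a sphere, the frequencies again lie in an arithmetic progression, and the horizons admitting smooth solutions are characterised in [5]. For other spectra, metric arguments give solvability for almost every value of a parameter, see [4], and [6, 7] for time periodic problems. Such arguments do not exclude exceptionally good horizons. For a uniform cube of high dimension, excluding them amounts to the problem of small values of $n^2\alpha$ modulo one [8], and the resulting bound cannot exceed two. No earlier lower bound that holds on every horizon and grows with the dimension appears to be known.

Here, the answer is shown to be exactly $d$ for $\Lambda=-\rho^{-1}\Delta$ on a cube of dimension $d\ge 2$, for typical densities $\rho$ near one in the smooth classes of Section 2.2. It becomes $d/2$ if the horizon may be selected after the positions are known. The difficulty is that a single density must defeat a continuum of horizons, although almost all of them lose no more than $d$ derivatives.

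The proof constructs nearly $R^d$ approximate frequencies of size $R$ near each of $K$ invariant tori of the ray dynamics. A second variation formula shows that the density can move these $K$ families independently. The probability that a given horizon avoids resonance with all of them is then an arbitrarily high power of $1/R$, which permits a union bound over horizons.

Several ingredients are due to others. Quasimodes on invariant tori go back to [9], see also [10], and their dependence on a parameter is exploited in [11]. Averaging over a family of flat tori is used to study fine spectral statistics in [12, 13]. The almost orthogonality argument follows [14], and the union bound is in the spirit of random covering [15]. The only substantial result assumed in proving the main theorem is the smooth KAM theorem [16, 17].

Section 2 defines the loss, gives the upper bounds, and states the main theorem. Section 3 constructs the approximate frequencies, and Section 4 completes the proof. Free horizons and the example of [1] are treated in Section 5, followed by conclusions in Section 6. Throughout, $d\ge2$, $X\doteq(0,\pi)^d$, $\mathbb T\doteq\mathbb R^d/(2\pi\mathbb Z)^d$, and $\langle\psi\rangle$ is the mean of $\psi$ over $\mathbb T$. Positive constants $c,C$ may change from line to line.

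## 2 Solvability and loss of derivatives

### 2.1 Almost every horizon

Let $0<\omega_1\le\omega_2\le\cdots$, and let $x_n$ denote the coefficients of $x$ in a corresponding orthonormal eigenbasis $\{\varphi_n\}$. Define $\mathscr X_s\doteq\operatorname{dom}(\Lambda^{s/2})$, with $\|x\|_s^2\doteq\sum_n\omega_n^{2s}|x_n|^2$. The energy space is $\mathscr X_1\times\mathscr X_0$. Given $t>0$ and $x,z\in\mathscr X_1$, the TPBVP seeks an initial velocity $p\in\mathscr X_0$ that carries $x$ to $z$ in time $t$. Equivalently,
$$p_n\sin(\omega_nt)=\omega_n\,(z_n-x_n\cos(\omega_nt)),\qquad n\in\mathbb N. \tag{2}$$
Define $\operatorname{loss}(t)\in[0,\infty]$ as the infimum of those $s\ge0$ for which (2) has a solution $p\in\mathscr X_0$ for all $x,z\in\mathscr X_{1+s}$.

**Lemma 2.1.** *Given $t>0$ and $s\ge0$, TPBVP (2) is solvable for all $x,z\in\mathscr X_{1+s}$ if and only if $\inf_n\omega_n^s|\sin(\omega_nt)|>0$.*

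*Proof.* Sufficiency is immediate from (2). Suppose that the infimum is zero, and take $x=0$. If $\sin(\omega_nt)=0$ for some $n$, then $z=\varphi_n$ is not attained. Otherwise, select distinct $n_i$ with $\omega_{n_i}^s|\sin(\omega_{n_i}t)|\le2^{-i}$. The target $z\doteq\sum_i\omega_{n_i}^{-1}\sin(\omega_{n_i}t)\varphi_{n_i}$ lies in $\mathscr X_{1+s}$ and requires $p_{n_i}=1$ for all $i$. ∎

The case $s=1$ is equivalent to boundedness of the kernel of [1]. The upper bounds follow by a standard metric argument, compare [4].

**Theorem 2.2.** *Suppose that $\omega_n\ge c\,n^{1/d}$ for all $n$. Then:*

*(i) $\operatorname{loss}(t)\le d$ for almost every $t>0$;*

*(ii) given $s>d/2$ and $x,z\in\mathscr X_{1+s}$, TPBVP (2) is solvable for almost every $t>0$.*

*Proof.* For $\varrho\in(0,1)$ and $T>0$, the integrals $\int_0^T|\sin(\omega_nt)|^{-\varrho}dt$ are bounded in $n$. Hence, if $A_n\ge0$ and $\sum_nA_n^\varrho<\infty$, the sequence $A_n/\sin(\omega_nt)$ lies in $\ell^\varrho\subset\ell^2$ for almost every $t$.

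For (i), take $A_n\doteq\omega_n^{-s}$ with $s>d$ rational and $\varrho>d/s$, and apply Lemma 2.1. For (ii), take $A_n\doteq\omega_n(|x_n|+|z_n|)$. By Hölder's inequality,
$$\sum_nA_n^\varrho\le\Big(\sum_n\omega_n^{2s}A_n^2\Big)^{\varrho/2}\Big(\sum_n\omega_n^{-2s\varrho/(2-\varrho)}\Big)^{1-\varrho/2},$$
which is finite for $\varrho$ close to one, as $2s>d$. ∎

### 2.2 Every horizon

Let $G$ be the group of diagonal $d\times d$ matrices with diagonal entries $\pm1$, and fix any closed ball $B\subset X$. Let $\mathscr F$ be either of the following spaces, with the $C^\infty$ topology:

- all real $G$-invariant functions in $C^\infty(\mathbb T)$; or
- those among them whose restriction to $X$ is supported in $B$.

The second space is simply that of smooth functions supported in $B$, extended by reflection.

Given $f\in\mathscr F$ with $|f|\le\frac12$, set $\rho\doteq1+f$, and let $\Lambda\doteq-\rho^{-1}\Delta$ on $L^2(X;\rho\,dy)$ with Dirichlet boundary conditions. By the min-max principle, each $\omega_n$ is continuous in $f$, and
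$$c\,n^{1/d}\le\omega_n\le C\,n^{1/d}. \tag{3}$$

A *random perturbation* is an almost surely convergent series $f_0+\sum_i\varsigma_ie_i$ in $\mathscr F$. Here $f_0$ is fixed, the $e_i$ are linearly independent with dense span, and the $\varsigma_i$ are independent real random variables with Lebesgue densities. A property holds for *typical* $f$ if the exceptions lie in a meagre Borel set that has probability zero for every random perturbation. Taking the $\varsigma_i$ uniform on rapidly shrinking intervals gives random perturbations with values in any prescribed open set. In the first space these may also be taken real analytic.

**Theorem 2.3.** *Given $d\ge2$, there is an open neighbourhood $\mathscr U$ of zero in $\mathscr F$ such that, for typical $f\in\mathscr U$,*
$$\liminf_{n\to\infty}\ \omega_n^s\,|\sin(\omega_nt+\gamma)|=0\qquad\forall\ t>0,\ \gamma\in\mathbb R,\ s<d. \tag{4}$$
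*In particular, $\operatorname{loss}(t)\ge d$ for every $t>0$, with equality for almost every $t>0$.*

The proof occupies Sections 3 and 4. The phase $\gamma=\pi/2$ covers the denominators that arise when a terminal velocity is prescribed instead of a terminal position.

**Remark 2.4.** For these densities, the kernel of [1] is unbounded or undefined on every horizon. The error in the proof of [1, Lemma 4.3] is the inequality $|\beta\rho_n^\mu-j_n^\mu|\ge|\beta b_n^\mu-j_n^\mu|$, in the notation used there, where $b_n^\mu$ is the real number $\rho_n^\mu$ rounded to an integer. Rounding can overshoot, and the left side can be arbitrarily small while the right side is fixed. The convergence of the solution groups in [1, Theorem 2.2] is unaffected. □

## 3 Frequency construction via Hamilton–Jacobi equations

### 3.1 Invariant tori

The rays of (1) are the trajectories of the Hamiltonian $H(y,\xi)\doteq|\xi|^2/(2\rho(y))$ on $\mathbb T\times\mathbb R^d$. A vector $\nu$ is *Diophantine* if $|\nu\cdot k|\ge c|k|^{-C}$ for all $k\in\mathbb Z^d\setminus\{0\}$. The smooth KAM theorem, applied to the nondegenerate Hamiltonian $|\xi|^2/2$, gives the following.

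**Theorem 3.1** [16, 17]. *There exist $r_0\in\mathbb N$, $\varepsilon_0\in(0,\frac12)$, and a set of Diophantine vectors of positive measure, with the following property. If $\rho\in C^\infty(\mathbb T)$, $\|\rho-1\|_{C^{r_0}}<\varepsilon_0$, and $\nu$ is in this set, then $H$ has an invariant $C^\infty$ Lagrangian graph over $\mathbb T$. The flow on it is conjugate to the linear flow of velocity $\nu$, by a $C^\infty$ diffeomorphism of $\mathbb T$ homotopic to the identity.*

Define $\mathscr U\doteq\{f\in\mathscr F:\|f\|_{C^{r_0}}<\varepsilon_0\}$, and fix $f\in\mathscr U$ and $\rho=1+f$. On each graph, $H$ is a positive constant, as the orbits are dense. Rescaling the momentum and $\nu$ by a common positive factor thus yields a triple $(\xi,\theta,\nu)$ with
$$\xi=I+\nabla\Sigma,\qquad|\xi|^2=\rho,\qquad\xi\cdot\nabla\theta=\rho\,\nu. \tag{5}$$
Here $I\in\mathbb R^d$, $\Sigma\in C^\infty(\mathbb T)$, $\nu$ is Diophantine, and $\theta$ is a diffeomorphism of $\mathbb R^d$ with $\theta(y)-y$ periodic. Such a triple is referred to as a *torus*.

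Infinitely many directions $\nu$ occur, and none has a zero coordinate. Hence, for any $K\in\mathbb N$, there are tori $(\xi_j,\theta_j,\nu_j)$, $1\le j\le K$, for which the vectors $g\nu_j$, $g\in G$, are all distinct. For a vector field $\xi$, write $\xi^g(y)\doteq g\,\xi(gy)$. As $\rho$ is $G$-invariant, the ray starting at $(y,\xi_j^g(y))$ has mean velocity $g\nu_j$. Consequently,
$$\text{the vectors }\xi_j^g(y),\ 1\le j\le K,\ g\in G,\text{ are distinct at every }y\in\mathbb T. \tag{6}$$
The index $j$ is omitted when a single torus is involved. Define $m\doteq\rho^{-1}\det D\theta>0$.

**Lemma 3.2.** *Every torus satisfies the following properties:*

*(i) $\langle\rho m\rangle=1$, $\operatorname{div}(m\xi)=0$, and $\nu\cdot I=1$;*

*(ii) given $\psi\in C^\infty(\mathbb T)$, there is a unique pair consisting of $u\in C^\infty(\mathbb T)$ with zero mean and a constant $c_\psi$ such that $\xi\cdot\nabla u=\psi+c_\psi\rho$. Moreover, $c_\psi=-\langle m\psi\rangle$, and $\mathcal T\psi\doteq\nabla u$ defines a linear operator that is continuous in the $C^\infty$ topology;*

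*(iii) $\xi$, $D\theta$ and $m$ are unchanged under $y\mapsto-y$.*

*Proof.* In the coordinates $\theta$, the vector field $\rho^{-1}\xi$ is the constant $\nu$, and $\rho m\,dy$ is Lebesgue measure. This gives the first two assertions of (i). It also gives (ii), by Fourier series and the Diophantine condition. Averaging the last equation of (5) against $m$ yields $\nu=\langle m\xi\rangle$, so that $\nu\cdot I=\langle m\,\xi\cdot(I+\nabla\Sigma)\rangle=\langle m\rho\rangle=1$.

For (iii), write $\xi(-y)=\xi(y)+\nabla u(y)$ with $u(y)\doteq-\Sigma(-y)-\Sigma(y)$. As $\rho$ is even, $2\xi\cdot\nabla u+|\nabla u|^2=0$. Averaging against $m$ gives $\nabla u=0$. The periodic function $\theta(y)+\theta(-y)$ is then annihilated by $\xi\cdot\nabla$, and so is constant. Hence $D\theta$ and $m$ are even. ∎

### 3.2 Approximate frequencies

Fix $\phi_1,\dots,\phi_N\in\mathscr F$, and write $a\cdot\phi\doteq\sum_ia_i\phi_i$ for $a\in\mathbb R^N$. Consider the equation
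$$(\xi+J+\nabla S)\cdot(\xi+J+\nabla S)-\kappa\operatorname{div}(\xi+\nabla S)=W^2\,(\rho+a\cdot\phi) \tag{7}$$
for formal power series $S,W$ in the variables $J\in\nu^\perp$, $a$ and $\kappa$. The coefficients of $S$ are smooth functions on $\mathbb T$ with zero mean, and those of $W$ are numbers. The constant terms are $0$ and $1$ respectively.

For each nonconstant monomial, (7) requires of the corresponding coefficients $S_*,W_*$ that $2\xi\cdot\nabla S_*-2W_*\rho$ equal a real smooth function determined by coefficients of lower degree. By Lemma 3.2(ii), there is a unique formal solution, and its coefficients are real.

Truncate both series at total degree $M\ge3$, retaining the notation $S,W$. Define
$$w(J,a,h)\doteq\operatorname{Re}W(J,a,\mathrm ih),$$
which is a real polynomial that is even in $h$. For $k\in\mathbb Z^d$ with $\nu\cdot k>0$, define
$$h_k\doteq\frac1{\nu\cdot k},\qquad J_k\doteq h_kk-I\in\nu^\perp,\qquad\Omega_k(a)\doteq h_k^{-1}\,w(J_k,a,h_k). \tag{8}$$

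**Lemma 3.3.** *There exist $c,C>0$ such that, whenever $\varrho\doteq|J_k|+|a|+h_k\le c$, the density $\rho+a\cdot\phi$ has a Dirichlet frequency $\omega$ on $X$ with $|\omega-\Omega_k(a)|\le Ch_k^{-1}\varrho^{M+1}$.*

*Proof.* Write $h\doteq h_k$, evaluate $S,W$ at $(J_k,a,\mathrm ih)$, and define the periodic function
$$u\doteq\exp\big(\mathrm ik\cdot y+\mathrm i(\Sigma+S)/h\big).$$
Then $-\mathrm ih\nabla u=(\xi+J_k+\nabla S)u$, so that $-h^2\Delta u/u$ is the left side of (7). Hence, pointwise,
$$\big|-h^2\Delta u-W^2(\rho+a\cdot\phi)\,u\big|\le C\varrho^{M+1}|u|. \tag{9}$$
Write $u=Ae^{\mathrm i\Phi/h}$, with real phase $\Phi\doteq hk\cdot y+\Sigma+S|_{\kappa=0}$. The functions $A$, $1/A$, $\nabla A$ and $D^2\Phi$ are uniformly bounded, and $\nabla\Phi=\xi+O(\varrho)$.

For $g\ne g'$, (6) shows that $|\nabla(\Phi\circ g-\Phi\circ g')|\ge c$. One integration by parts on $\mathbb T$ then gives $\langle(u\circ g)\overline{(u\circ g')}\rangle=O(h)$. Consequently, the $L^2$ norm of
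$$\tilde u\doteq\sum_{g\in G}(\det g)\,u\circ g$$
is bounded below. This function is periodic and odd in each coordinate. It therefore vanishes on $\partial X$, and its norm on $X$ is also bounded below.

Each $u\circ g$ satisfies (9), so that $\|(h^2\Lambda-W^2)\tilde u\|\le C\varrho^{M+1}\|\tilde u\|$ for the perturbed operator $\Lambda$. By the spectral theorem, some frequency satisfies $|h^2\omega^2-W^2|\le C\varrho^{M+1}$. As $\operatorname{Re}W\ge\frac12$, it follows that $|h\omega-W|\le C\varrho^{M+1}$. Taking real parts completes the proof. ∎

### 3.3 Second variation with respect to the density

Decompose $v\in\mathbb R^d$ as $v=\alpha I+\beta$, with $\alpha\doteq\nu\cdot v$ and $\beta\in\nu^\perp$. Define $b(v;a\cdot\phi)$ and $q(v;a\cdot\phi)$ as the parts of degree one and two in $a$ of
$$\alpha\,w(0,a,0)+\beta\cdot\nabla_Jw(0,a,0). \tag{10}$$
Both are linear in $v$. By uniqueness of the formal solution, they depend on $a$ and the $\phi_i$ only through the function $a\cdot\phi$.

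For a uniform density, $b$ detects only the mean of the perturbation, so that it cannot separate the tori. The form $q$ is used instead. Define
$$\zeta\doteq\nabla(\beta\cdot\theta),$$
and note that $\xi\cdot\zeta=\rho\,\beta\cdot\nu=0$. By Lemma 3.2(ii), the equation $\xi\cdot\nabla u=-m^{-1}\operatorname{div}(m\zeta)$ has a unique solution with $\langle\rho mu\rangle=0$. The function $\dot m\doteq mu$ depends linearly on $\beta$, and satisfies
$$\operatorname{div}(\dot m\,\xi+m\,\zeta)=0,\qquad\langle\rho\,\dot m\rangle=0. \tag{11}$$

**Lemma 3.4.** *Given $\psi\in\mathscr F$, $b(v;\psi)=-\frac12\langle(\alpha m+\dot m)\psi\rangle$. If this vanishes for all $v$, then*
$$8\,q(v;\psi)=\big\langle(\alpha m+\dot m)\,|\mathcal T\psi|^2\big\rangle-2\big\langle m\,\mathcal T\psi\cdot\mathcal T(\zeta\cdot\mathcal T\psi)\big\rangle. \tag{12}$$

*Proof.* In (7), take $N=1$, $\phi_1=\psi$, $\kappa=0$. Let $S_l,W_l$ be the coefficients of $a^l$ at $J=0$, and let $\dot S_l,\dot W_l$ be their derivatives with respect to $J$ in the direction $\beta$. Thus $b=\alpha W_1+\dot W_1$ and $q=\alpha W_2+\dot W_2$.

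At order $a^0$, $\xi\cdot(\beta+\nabla\dot S_0)=\dot W_0\rho$, so that $\beta+\nabla\dot S_0=\zeta$ and $\dot W_0=0$ by uniqueness. At order $a^1$,
$$\xi\cdot\nabla S_1-\tfrac12\psi=W_1\rho,\qquad\xi\cdot\nabla\dot S_1+\zeta\cdot\nabla S_1=\dot W_1\rho.$$
Hence $\nabla S_1=\frac12\mathcal T\psi$ and $\nabla\dot S_1=-\frac12\mathcal T(\zeta\cdot\mathcal T\psi)$. Multiply these two equations by $\alpha m+\dot m$ and $m$ respectively, add, and average. By (11) and Lemma 3.2(i), this yields the formula for $b$.

If $W_1=\dot W_1=0$, the equations at order $a^2$ are
$$\xi\cdot\nabla S_2+\tfrac12|\nabla S_1|^2=W_2\rho,\qquad\xi\cdot\nabla\dot S_2+\zeta\cdot\nabla S_2+\nabla S_1\cdot\nabla\dot S_1=\dot W_2\rho.$$
The same combination eliminates $S_2$ and $\dot S_2$, and yields (12). ∎

Now fix $K$ tori satisfying (6), set $D\doteq Kd$, and write $\mathbf v=(v_1,\dots,v_K)\in\mathbb R^D$. The quantities $\alpha_j,\beta_j,\zeta_j,\dot m_j$ are those defined by $v_j$ and the $j$th torus. Let $\mathscr F_0\subset\mathscr F$ be the common kernel of all the functionals $b_j(v;\cdot)$.

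**Lemma 3.5.** *Given a dense subspace $V\subset\mathscr F$, there exist linearly independent $\phi_1,\dots,\phi_D\in V\cap\mathscr F_0$ such that the linear map*
$$\mathbf v\ \mapsto\ \nabla_a\sum_{j=1}^Kq_j(v_j;a\cdot\phi)\Big|_{a=(1,\dots,1)} \tag{13}$$
*is invertible on $\mathbb R^D$.*

*Proof.* The $\phi_i$ are chosen to oscillate rapidly, so that (12) reduces to an explicit symbol.

*Independence of the symbols.* For $\eta\in\mathbb R^d$ not orthogonal to any $\xi_j^g(y)$, define the linear functional of $\mathbf v$
$$\sigma(\mathbf v;y,\eta)\doteq|\eta|^2\sum_{j=1}^K\sum_{g\in G}\left[\frac{(\alpha_jm_j+\dot m_j)(gy)}{(\xi_j^g(y)\cdot\eta)^2}-\frac{2\,m_j(gy)\ \zeta_j^g(y)\cdot\eta}{(\xi_j^g(y)\cdot\eta)^3}\right].$$
Let $y_0$ be the centre of $B$, and suppose that $\sigma(\mathbf v;y_0,\eta)=0$ for all admissible $\eta$. The vectors in (6) have equal length, and $\xi_j^{-g}=-\xi_j^g$ by Lemma 3.2(iii). Hence, the only terms that are singular along the whole hyperplane $\xi_j(y_0)^\perp$ are those with index $j$ and $g=\pm\mathrm{Id}$. Their cubic terms coincide, again by Lemma 3.2(iii).

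Multiply by $(\xi_j(y_0)\cdot\eta)^3$, and let $\eta$ tend to a nonzero point of this hyperplane lying on none of the others. This gives $\zeta_j(y_0)\cdot\eta=0$ at every such point, so that $\zeta_j(y_0)$ is parallel to $\xi_j(y_0)$. It is also orthogonal to $\xi_j(y_0)$, and so vanishes. As $D\theta_j$ is invertible, $\beta_j=0$, and therefore $\zeta_j=0$ and $\dot m_j=0$. The remaining double pole gives $2\alpha_jm_j(y_0)=0$. Hence $\mathbf v=0$.

Consequently, there exist $\eta_1,\dots,\eta_D$ for which the functionals $\sigma(\cdot\,;y_0,\eta_i)$ form a basis of the dual of $\mathbb R^D$. As $\sigma$ is even in $\eta$, $\eta_i\ne\pm\eta_{i'}$ for $i\ne i'$. Select a small ball $B'\subset B$ about $y_0$, and a nonzero real $\chi\in C_c^\infty(B')$. By continuity, no denominator vanishes on $B'$, and the functionals
$$\bar\sigma_i(\mathbf v)\doteq\int\chi(y)^2\,\sigma(\mathbf v;y,\eta_i)\,dy,\qquad1\le i\le D,$$
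also form a basis.

*Action of $\mathcal T$ on oscillations.* Call a family $\psi^\tau\in C^\infty(\mathbb T)$, $\tau\to\infty$, a *packet* on a given ball, with covector $\eta$ and amplitude $A_0$, if there are smooth $A_0,A_1,\dots$ compactly supported in that ball such that
$$\Big\|\psi^\tau-e^{\mathrm i\tau\eta\cdot y}\sum_{l<L}\tau^{-l}A_l\Big\|_{C^r(\mathbb T)}=O(\tau^{-r})$$
for each $r$ and all sufficiently large $L$. Multiplication by a smooth function preserves packets.

Suppose that $\xi\cdot\eta\ne0$ on the ball. Define $U_{-1}\doteq0$ and $\mathrm i(\xi\cdot\eta)U_l\doteq A_l-\xi\cdot\nabla U_{l-1}$, and set
$$u_L\doteq e^{\mathrm i\tau\eta\cdot y}\sum_{l<L}\tau^{-l-1}U_l.$$
Then $\psi^\tau-\xi\cdot\nabla u_L=O(\tau^{-r})$ in $C^r$ for large $L$. As $\mathcal T(\xi\cdot\nabla u_L)=\nabla u_L$ and $\mathcal T$ is continuous, $\mathcal T\psi^\tau$ is a packet with amplitude $\eta A_0/(\xi\cdot\eta)$.

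*Selection of the perturbations.* Let $\{b^l\}$ be a basis of the finite dimensional span of the functionals $b_j(v;\cdot)$ on $\mathscr F$. By density these are independent on $V$, so that there is a dual family $\vartheta^l\in V$. The map $\Pi\psi\doteq\psi-\sum_lb^l(\psi)\vartheta^l$ is a continuous projection onto $\mathscr F_0$ that preserves $V$. Define $\psi_i^\tau\in\mathscr F$ on $[-\pi,\pi]^d$ by
$$\psi_i^\tau(y)\doteq\sum_{g\in G}\chi(gy)\cos(\tau\,\eta_i\cdot gy),\qquad\phi_i^\tau\doteq\Pi\psi_i^\tau.$$
By Lemma 3.4, each $b^l$ is integration against a smooth function. Hence $\phi_i^\tau-\psi_i^\tau=O(\tau^{-r})$ in $C^r$ for every $r$.

Each $\psi_i^\tau$ is a sum of packets on the disjoint balls $gB'$, with covectors $\pm g\eta_i$. For each torus it follows that, on $gB'$ and with $\eta\doteq g\eta_i$,
$$\mathcal T\phi_i^\tau=\frac{\eta}{\xi\cdot\eta}\,\psi_i^\tau+O(\tau^{-1}),\qquad\mathcal T(\zeta\cdot\mathcal T\phi_i^\tau)=\frac{(\zeta\cdot\eta)\,\eta}{(\xi\cdot\eta)^2}\,\psi_i^\tau+O(\tau^{-1}).$$
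Outside these balls, both left sides are $O(\tau^{-1})$. Substitute in (12), and change variables from $gB'$ to $B'$. As $\eta_i\neq\pm\eta_{i'}$ for $i\ne i'$, the Riemann–Lebesgue lemma gives
$$\lim_{\tau\to\infty}\sum_jq_j(v_j;a\cdot\phi^\tau)=\frac1{16\,(2\pi)^d}\sum_{i=1}^Da_i^2\,\bar\sigma_i(\mathbf v).$$
Thus (13) is invertible for the $\phi_i^\tau$, for some fixed large $\tau$. By continuity of (12), this persists if each $\psi_i^\tau$ is replaced by a nearby element of $V$ before $\Pi$ is applied. Finally, a relation $a^0\cdot\phi=0$ would make the range of (13) orthogonal to $a^0$, so that the resulting $\phi_i$ are linearly independent. ∎

## 4 Resonance on every horizon

Fix $s\in(0,d)$ and $r\in\mathbb N$. Define $\mathscr B_{s,r}$ as the set of $f\in\mathscr U$ for which there exists $(t,\gamma)\in[1/r,r]\times[0,\pi]$ such that
$$\omega_n^s\,|\sin(\omega_nt+\gamma)|\ge1\qquad\forall\ n\ge r. \tag{14}$$
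Fix linearly independent $e_1,e_2,\dots\in\mathscr F$ with dense span $V$, and let $V_N\doteq\operatorname{span}\{e_1,\dots,e_N\}$. The aim is to show that every $f\in\mathscr U$ fails to be a density point of $\mathscr B_{s,r}$ along some $V_N$.

Set $\iota\doteq(d-s)/3$, and fix integers $K>(2d+1)/\iota$ and $M\ge7d(d+1)/\iota$. For small $\varepsilon>0$, define
$$R\doteq\varepsilon^{-7d/\iota},\qquad\delta\doteq R^{-s-\iota}.$$
These choices give
$$R\ge\varepsilon^{-21},\qquad\delta\,\varepsilon^{7d}R^d=R^\iota,\qquad R\,\varepsilon^{M+1}\le R^{-d}\le\delta. \tag{15}$$

Fix $f\in\mathscr U$, $K$ tori for $\rho=1+f$ satisfying (6), and $\phi_1,\dots,\phi_D$ as in Lemma 3.5. Extend these functions to a basis $\phi_1,\dots,\phi_N$ of some $V_N$, and let $\Omega_{j,k}$ denote the function (8) for the $j$th torus. Write $\nabla_D$ for the gradient with respect to $a_1,\dots,a_D$. By Lemma 3.5, there is an open ball $P^*\subset\mathbb R^N$ about $(1,\dots,1,0,\dots,0)$ such that
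$$\Big|\nabla_D\sum_jq_j(v_j;a\cdot\phi)\Big|\ge c\,|\mathbf v|\qquad\forall\ a\in P^*,\ \mathbf v\in\mathbb R^D. \tag{16}$$
Let $P$ be the concentric ball of half the radius. The perturbations considered are $f+\varepsilon\,a\cdot\phi$, $a\in P$. Below, $\varepsilon$ is sufficiently small, and constants may depend on everything fixed so far, but not on $\varepsilon$.

### 4.1 A fixed horizon

**Lemma 4.1.** *For each of the $K$ tori, there is a set $\mathcal N\subset\mathbb Z^d$ with $\#\mathcal N\ge\varepsilon^{5d}R^d$ such that*
$$\tfrac12R\le\nu\cdot k\le2R,\qquad|J_k|\le\varepsilon^2,\qquad|J_k-J_{k'}|\ge\varepsilon^{-3}R^{-2} \tag{17}$$
*for all distinct $k,k'\in\mathcal N$.*

*Proof.* For small $c$, the first two conditions hold throughout the cube with centre $RI$ and side $L\doteq c\,\varepsilon^2R$. By (15), $L\ge cR^{19/21}$. The number of integer points of this cube whose coordinates have a common factor is at most
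$$\sum_{2\le l\le CR}(L/l+1)^d\le\tfrac23L^d+O(L^{d-1}\log R+R).$$
As $d\ge2$, at least $L^d/4$ of its integer points are therefore primitive.

Two distinct such points are not parallel, so that
$$1\le|k\wedge k'|=(h_kh_{k'})^{-1}\,|(I+J_k)\wedge(J_{k'}-J_k)|.$$
Hence $|J_k-J_{k'}|\ge cR^{-2}$. A ball of radius $\varepsilon^{-3}R^{-2}$ in $\nu^\perp$ thus contains $O(\varepsilon^{-3(d-1)})$ of the $J_k$. A maximal subset satisfying the last condition in (17) has at least $c\,\varepsilon^{5d-3}R^d$ elements. ∎

Let $\mathcal N_j$ denote this set for the $j$th torus. The separation in (17) ensures that the terms of $w$ involving $h$ remain negligible in arbitrarily high harmonics.

**Lemma 4.2.** *Let $\partial$ be a partial derivative of positive order with respect to $a_1,\dots,a_D$. Given $k,k'\in\mathcal N_j$ and $l,l'\in\mathbb Z$, set $v\doteq lk$ and $v'\doteq l'k'$. Then, on $P^*$,*
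$$\Big|\partial\Big[l\,\Omega_{j,k}(\varepsilon a)-l'\,\Omega_{j,k'}(\varepsilon a)-\varepsilon^2q_j(v-v';a\cdot\phi)\Big]\Big|\le C_\partial\,\varepsilon^3\,|v-v'|.$$

*Proof.* Omit the index $j$. Remove from $w(J,a,h)$ the monomials of $w(J,0,0)$, and also those monomials without $h$ that have degree at most one in $J$ and degree one or two in $a$. As $w$ is even in $h$, what remains has the form
$$w_1(J,a)+h^2w_2(J,a,h).$$
Each monomial of $w_1$ either has degree at least three in $a$, or has degree at least one in $a$ and at least two in $J$.

In the decomposition $v=\alpha I+\beta$, note that $\alpha=l/h_k$ and $\beta=\alpha J_k$. Also, $b(v;a\cdot\phi)$ does not depend on $a_1,\dots,a_D$. Hence, by (8) and (10),
$$\partial[l\,\Omega_k(\varepsilon a)]=\varepsilon^2\,\partial q(v;a\cdot\phi)+\alpha E_k,\qquad E_k\doteq\partial\big[w_1(J_k,\varepsilon a)+h_k^2w_2(J_k,\varepsilon a,h_k)\big].$$
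On the ball $|J|\le\varepsilon^2$, both $\partial[w_1(J,\varepsilon a)]$ and its gradient in $J$ are $O(\varepsilon^3)$. The term involving $w_2$ is $O(R^{-2})$. Applying (15), and the separation (17) when $k\ne k'$,
$$|E_k|\le C\varepsilon^3,\qquad|E_k-E_{k'}|\le C\varepsilon^3|J_k-J_{k'}|.$$
Consequently,
$$|\alpha E_k-\alpha'E_{k'}|\le C\varepsilon^3\big(|\alpha-\alpha'|+|\alpha(J_k-J_{k'})|\big).$$
As $\alpha(J_k-J_{k'})=(\beta-\beta')-(\alpha-\alpha')J_{k'}$, the right side is at most $C\varepsilon^3|v-v'|$. ∎

**Lemma 4.3.** *Uniformly in $t\in[1/r,r]$ and $\gamma\in\mathbb R$, the set of $a\in P$ satisfying*
$$|\sin(t\,\Omega_{j,k}(\varepsilon a)+\gamma)|\ge\delta\qquad\forall\ j\le K,\ k\in\mathcal N_j \tag{18}$$
*has measure at most $CR^{-K\iota}$.*

*Proof.* Let $F$ be the $\pi$-periodic triangular function of mean one that is supported in $[-\delta,\delta]+\pi\mathbb Z$. Its Fourier series $F(u)=\sum_lF_le^{2\mathrm ilu}$ converges absolutely, with $F_0=1$ and $\sum_l|F_l|^2\le C/\delta$. Define
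$$Z_j(a)\doteq\frac1{\#\mathcal N_j}\sum_{k\in\mathcal N_j}F\big(t\,\Omega_{j,k}(\varepsilon a)+\gamma\big)-1.$$
Wherever (18) holds, $Z_j=-1$ for every $j$.

The elements of $\mathcal N_j$ are pairwise nonparallel, so that $lk$ determines both $l\ne0$ and $k\in\mathcal N_j$. Expanding the product therefore gives
$$\prod_{j=1}^KZ_j=\sum_{\mathbf v}c_{\mathbf v}\,e^{2\mathrm it\Psi_{\mathbf v}},\qquad\Psi_{\mathbf v}(a)\doteq\sum_jl_j\,\Omega_{j,k_j}(\varepsilon a),$$
in which the indices $\mathbf v=(l_1k_1,\dots,l_Kk_K)$ are distinct points of $\mathbb Z^D$, and $|c_{\mathbf v}|=\prod_j|F_{l_j}|/\#\mathcal N_j$. By Lemma 4.1,
$$\sum_{\mathbf v}|c_{\mathbf v}|^2\le C\,(\delta\,\varepsilon^{5d}R^d)^{-K}. \tag{19}$$

For $\mathbf v\ne\mathbf v'$, consider the function $(\Psi_{\mathbf v}-\Psi_{\mathbf v'})/(\varepsilon^2|\mathbf v-\mathbf v'|)$ on $P^*$. By (16) and Lemma 4.2, its gradient $\nabla_D$ is bounded away from zero, and each of its derivatives of positive order in $a_1,\dots,a_D$ is bounded. These bounds are uniform in $\mathbf v$, $\mathbf v'$ and $\varepsilon$.

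Fix a nonnegative $\chi\in C_c^\infty(P^*)$ equal to one on $P$. Integrating by parts $D+1$ times in these variables, and using the trivial bound when $\varepsilon^2|\mathbf v-\mathbf v'|\le1$,
$$\Big|\int\chi\,e^{2\mathrm it(\Psi_{\mathbf v}-\Psi_{\mathbf v'})}\,da\Big|\le C\,(1+\varepsilon^2|\mathbf v-\mathbf v'|)^{-D-1}.$$
The sum of the right side over $\mathbf v'\in\mathbb Z^D$ is $O(\varepsilon^{-2D})$. Using $2|c_{\mathbf v}c_{\mathbf v'}|\le|c_{\mathbf v}|^2+|c_{\mathbf v'}|^2$, followed by (19) and (15),
$$\int\chi\prod_jZ_j^2\,da\le C\varepsilon^{-2Kd}\sum_{\mathbf v}|c_{\mathbf v}|^2\le C\,(\delta\,\varepsilon^{7d}R^d)^{-K}=CR^{-K\iota}.$$
The integrand is nonnegative, and equals one on the set in question. ∎

### 4.2 All horizons

**Lemma 4.4.** *The measure of $\{a\in P:f+\varepsilon\,a\cdot\phi\in\mathscr B_{s,r}\}$ tends to zero as $\varepsilon\to0$.*

*Proof.* Select a grid in $[1/r,r]\times[0,\pi]$ with spacing at most $\delta/R$ in $t$ and $\delta$ in $\gamma$, having $O(R\delta^{-2})=O(R^{2d+1})$ points. By Lemma 4.3, (18) fails at every grid point for all $a\in P$ outside a set of measure $O(R^{2d+1-K\iota})$. This measure tends to zero by the choice of $K$.

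Fix such an $a$, and any $(t,\gamma)$ in the rectangle. Each $\Omega_{j,k}(\varepsilon a)$ lies in $[R/4,4R]$. Comparison with the nearest grid point thus gives $j,k$ with
$$|\sin(t\,\Omega_{j,k}(\varepsilon a)+\gamma)|\le C\delta.$$
By Lemma 3.3 and (15), the perturbed density has a frequency $\omega_n$ within $CR\varepsilon^{M+1}\le C\delta$ of $\Omega_{j,k}(\varepsilon a)$. For small $\varepsilon$, (3) implies that $n\ge r$, while
$$\omega_n^s\,|\sin(\omega_nt+\gamma)|\le CR^s\delta=CR^{-\iota}<1.$$
Hence (14) fails for every $(t,\gamma)$. ∎

*Proof [Theorem 2.3].* If (4) fails for some exponent, then the corresponding sequence tends to infinity for every larger exponent. The exceptional $f$ therefore lie in the countable union of the sets $\mathscr B_{s,r}$, with $s\in(0,d)$ rational and $r\in\mathbb N$. Fix one such set $\mathscr B$.

*Category.* By continuity of each $\omega_n$ and compactness of the range of $(t,\gamma)$, $\mathscr B$ is relatively closed in $\mathscr U$. By Lemma 4.4, it has empty interior. Hence it is nowhere dense.

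*Probability.* Fix a random perturbation, and use its $e_i$ to define the spaces $V_N$. Give each $V_N$ a Euclidean norm. Let $\mathscr B^N$ be the set of $f\in\mathscr B$ for which
$$\liminf_{\varrho\to0}\ \frac{\operatorname{vol}\{\psi\in V_N:|\psi|<\varrho,\ f+\psi\in\mathscr B\}}{\operatorname{vol}\{\psi\in V_N:|\psi|<\varrho\}}<1.$$
This ratio is Borel in $f$ and continuous in $\varrho$, so that $\mathscr B^N$ is a Borel set. The set $\{\varepsilon\,a\cdot\phi:a\in P\}$ occupies a fixed proportion of a ball of radius $C\varepsilon$ about zero in $V_N$. Lemma 4.4 thus implies that $\mathscr B=\bigcup_N\mathscr B^N$.

By the Lebesgue density theorem, $\mathscr B^N$ meets each translate of $V_N$ in a null set. Conditionally on $\varsigma_{N+1},\varsigma_{N+2},\dots$, the random perturbation has a Lebesgue density on such a translate. Hence each $\mathscr B^N$ has probability zero, and so does $\mathscr B$.

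The assertions concerning the loss follow from (4), Lemma 2.1 and Theorem 2.2(i). ∎

## 5 Application to solvability of TPBVPs

### 5.1 Free horizons

In the definition of the loss, one horizon must serve all boundary data. If it may instead depend on the data, Theorem 2.2(ii) shows that any $s>d/2$ suffices. This exponent is also sharp.

**Theorem 5.1.** *Let $f\in\mathscr U$ satisfy (4), and fix $s\in[0,d/2)$ and $x\in\mathscr X_{1+s}$. Then, for a residual set of $z\in\mathscr X_{1+s}$, TPBVP (2) has no finite energy solution on any horizon $t>0$.*

*Proof.* For $r\in\mathbb N$, let $\mathscr Z_r$ be the set of $z\in\mathscr X_{1+s}$ for which there exists $t\in[1/r,r]$ with
$$\omega_n\,|z_n-x_n\cos(\omega_nt)|\le r\,|\sin(\omega_nt)|\qquad\forall\ n\in\mathbb N. \tag{20}$$
By (2), every attainable $z$ lies in some $\mathscr Z_r$. Each $\mathscr Z_r$ is closed, by compactness of $[1/r,r]$. It remains to show that it has empty interior.

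Fix $s'\in(s+d/2,\,d)$. Given $z\in\mathscr X_{1+s}$, replace its coefficients for $n\ge n_0$ by $|x_n|+\omega_n^{-1-s'}$. By (3), $\sum_n\omega_n^{2(s-s')}<\infty$, so that the modified targets converge to $z$ in $\mathscr X_{1+s}$ as $n_0\to\infty$. For any of them, (20) would imply that $\omega_n^{s'}|\sin(\omega_nt)|\ge1/r$ for all $n\ge n_0$, contrary to (4). ∎

For $d\ge3$, this includes $s=1$. For these densities, a generic target in the space $\mathscr X_2$ used in [1] therefore cannot be reached from a given position in that space at any time.

### 5.2 Example

The example of [1] is the uniform square. Its favourable horizons can be listed using Margulis' theorem [18]: a nondegenerate indefinite real quadratic form in at least three variables, not proportional to a rational form, takes values of arbitrarily small modulus at nonzero integer points.

**Theorem 5.2.** *Let $d=2$ and $\rho=1$. TPBVP (2) is solvable for all $x,z\in\mathscr X_2$ if and only if $\lambda\doteq(t/\pi)^2$ is rational and is not a sum of two squares of rationals.*

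*Proof.* The frequencies are $|k|$, $k\in\mathbb N^2$. If $l$ is an integer nearest to $\sqrt\lambda\,|k|$, then $|k|\,|\sin(t|k|)|$ is comparable with $|\lambda|k|^2-l^2|$. For other integers $l\ge0$, the latter is at least $\frac12\sqrt\lambda$. By Lemma 2.1, solvability is thus equivalent to the form $\lambda|k|^2-l^2$ being bounded away from zero on $\mathbb N^2\times\mathbb Z$.

The substitution $(k_1,0,l)\mapsto(3k_1,4k_1,5l)$ multiplies the form by $25$, so that this set may be replaced by $\mathbb Z^3\setminus\{0\}$. For irrational $\lambda$, Margulis' theorem excludes such a bound. For rational $\lambda$, the bound holds exactly when the form has no nontrivial rational zero. As $l^2/|k|^2=\big|\,lk/|k|^2\big|^2$, such a zero exists exactly when $\lambda$ is a sum of two rational squares. ∎

These horizons form a countable set, which is dense as it contains $\pi\sqrt3\,\mathbb Q_{>0}$. The horizon $\pi/3$ used on the unit square in [1] corresponds to $\lambda=\pi^2/9$, and is not among them. By Theorem 2.3, all of them are destroyed by a typical small change of density inside any prescribed disc.

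**Remark 5.3.** The perturbation in Theorem 2.3 cannot be omitted in any dimension. For $d=2$, this follows from Theorem 5.2. For $d\ge3$, the distinct frequencies of the uniform cube lie in $\{\sqrt n:n\in\mathbb N\}$, so that the proof of Theorem 2.2(i) gives $\operatorname{loss}(t)\le2$ for almost every $t$. □

## 6 Conclusions

For a cube of dimension $d\ge2$ with a typical, nearly uniform density in the classes of Section 2.2, the least loss of derivatives over all horizons is $d$. The corresponding threshold is $d/2$ if the horizon may depend on the boundary data. The elementary bounds valid for almost every horizon are thus the best that any selection of horizons can achieve for the class of operators in [1] with frequency growth (3). Solvability at the exponents $s=d$ and $s=d/2$ themselves remains open, as does the typical behaviour of media far from uniform, for which the invariant tori used here need not exist.
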